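\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[lined]{algorithm2e}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\begin{document}

\title{A Tight 2-Approximation for Weighted Partial Degree Bounded Edge Deletion with Arbitrary Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Partial Degree Bounded Edge Packing problem asks for a heaviest subgraph in
which every edge has an end-vertex that respects its degree bound. Earlier work
approximates the weight that is kept. We ask how well the weight that is
\emph{discarded} can be approximated. This problem contains weighted Edge
Dominating Set as the case in which each bound is one less than the degree. We
give a deterministic polynomial time $2$-approximation for arbitrary bounds and
arbitrary non-negative weights, with parallel edges allowed. It rounds a linear
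program whose integrality gap is exactly $2$. The factor is tight in the sense
that any smaller constant, even for a uniform bound given in the input and
weights in $\{1,2\}$, would carry over to Vertex Cover.
\end{abstract}

\section{Introduction}
An instance of the {\em partial degree bounded edge deletion problem} (PDBED)
consists of a loopless graph $G=(V,E)$, integer bounds $c_v\geq 0$ on the
vertices and rational weights $w_e\geq 0$ on the edges. Let $d_v$ be the degree
of $v$ and let $s_v=\max\{0,d_v-c_v\}$ be its {\em surplus}. For $D\subseteq E$
let $d_D(v)$ be the number of edges of $D$ at $v$. We say that $D$ {\em
satisfies} $v$ if $d_D(v)\geq s_v$, that is, if $v$ has degree at most $c_v$
once $D$ is removed. We call $D$ a {\em deletion set} if every edge outside $D$
has a satisfied end-vertex. The goal is a deletion set of minimum weight, and we
denote this weight by $OPT$.

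Deletion sets are the complements of the solutions of the partial degree bounded
edge packing problem (PDBEP) of Zhang \cite{Zhang} and of Aurora, Singh and
Mehta \cite{ASM}. In the application proposed in \cite{ASM}, vertices are
resources, edges are jobs, and a job can run if one of its two resources is not
overloaded. When the overload is mild, almost all jobs can run. An algorithm
that only promises half of the optimal packing may then reject half of the jobs
where a few rejections would do. So it is natural to ask for a guarantee on the
value of the rejected jobs.

\subsection{Related Work}
Zhang \cite{Zhang} introduced PDBEP for uniform bounds and proved it NP-hard.
For arbitrary bounds, \cite{ASM} gives factor $2$ without weights and factor
$O(\log |V|)$ with weights. Its journal version \cite{ASM2} solves weighted
trees exactly. Aurora, Jena and Raman \cite{AJR} obtained a constant factor for
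weighted graphs. These ratios concern the packing and imply no ratio for its
complement. We know of no earlier study of the approximability of PDBED with
arbitrary bounds.

The closest results concern the case $c_v=d_v-1$, where deletion sets are
exactly the edge dominating sets. For weighted Edge Dominating Set (EDS), Carr,
Fujito, Konjevod and Parekh \cite{CFKP} obtained factor $2.1$ by rounding a
linear program to a vertex cover and then computing a cheapest edge cover of
these vertices. Fujito and Nagamochi \cite{FN} and Parekh \cite{P1} reached
factor $2$ by adding inequalities that control the odd sets of the edge cover
polytope. Two other generalizations of weighted EDS, the capacitated $b$-EDS
problem \cite{BFNP} and the prize-collecting problem \cite{P2}, have
$8/3$-approximations.

Weighted EDS is as hard to approximate as Vertex Cover \cite{CFKP}. Every
constant factor below $2$ for Vertex Cover is NP-hard under the Unique Games
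Conjecture \cite{KR}, and unconditionally according to the recent preprint
\cite{OAI}. Dudycz, Lewandowski and Marcinkowski \cite{DLM} derived the same
threshold for unweighted EDS from the conjecture.

\subsection{Our Contribution}
We first observe that, without weights, the edge deletion algorithm of
\cite{ASM} is also a $2$-approximation for PDBED. With weights its ratio is
unbounded. Standard tools give factor $4$: price each vertex $v$ at the weight
of its $s_v$ lightest edges, which counts an edge at most twice, and apply a
$2$-approximation for prize-collecting vertex cover \cite{Hoch}.

Our main result (Theorem \ref{main}) is a deterministic $2$-approximation for
weighted PDBED. It extends the theorem of \cite{FN,P1} from surplus one to
arbitrary surpluses with no loss in the ratio.

We follow \cite{CFKP,FN,P1} in first choosing the vertices to be satisfied and
then solving an edge cover problem. In EDS the satisfied vertices form a vertex
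cover, so it suffices to choose those of fractional value at least $1/2$. Here
an edge may be deleted although neither end is satisfied, and some vertices of
smaller value must be chosen too. We choose them at random. A chosen vertex may
need more than twice the fractional value of its edges. This excess has to be
recovered when the vertex is not chosen, but its neighbors may depend on the
same edges. The main step (Lemma \ref{key}) shows that the recovery is possible
if a vertex of value $x<1/2$ is left out with probability
$\min\{1,\sqrt{2-4x}\}$.

Finally we give simple matching lower bounds (Theorem \ref{lower}).

\section{Approximation Algorithm for the unweighted case}

The edge deletion algorithm of \cite{ASM} scans the edges once and removes an
edge if both of its ends currently exceed their bounds. The removed edges form a
deletion set $D$ with $d_D(v)\leq s_v$ for all $v$. The usual argument for
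maximal matchings extends to such sets.

Let $D^*$ be any deletion set, let $U^*$ be the set of vertices it satisfies,
and let $D_0$ be the set of edges with no end in $U^*$. Then
$D_0\subseteq D^*$, and
\[
|D|\leq |D_0|+\sum_{v\in U^*}s_v\leq |D_0|+2|D^*\setminus D_0|\leq 2|D^*|.
\]

\begin{theorem}
For unit weights, the edge deletion algorithm of \cite{ASM} approximates PDBED
within factor $2$.
\end{theorem}

With weights no scanning order helps. Take a path with edge weights $1,M,1$,
where $M$ is large, and let all bounds be $1$. The algorithm removes the middle
edge, whereas $OPT=1$.

\section{Approximation Algorithm for the weighted case}

Let $n=|V|$. We write $\delta(S)$ for the edges with exactly one end in $S$ and
$E[S]$ for those with both ends in $S$. For a vector $z$ we write $z(Q)$ for
$\sum_{i\in Q}z_i$. The graph is assumed simple until Section \ref{parallel}.

\subsection{The Linear Program}
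The variable $x_v$ indicates that $v$ is satisfied, and $y_e$ that $e$ is
deleted. For an end $v$ of $e$, the variable $a_{ev}$ indicates that both events
occur. The variable $t_e$ indicates that neither end of $e$ is satisfied. All
variables range over $[0,1]$.
\begin{align}
\textrm{LP1: minimize }\quad & \textstyle\sum_{e\in E}w_ey_e \notag\\
\textrm{subject to }\quad
& a_{ev}\leq x_v && \forall v\in V,\ e\in\delta(v) \label{c1}\\
& a_{ev}+t_e\leq y_e && \forall v\in V,\ e\in\delta(v) \label{c2}\\
& \textstyle\sum_{e\in\delta(v)}a_{ev}\geq s_vx_v && \forall v\in V \label{c3}\\
& a_{eu}+a_{ev}-y_e\leq x_u+x_v-1 && \forall e=(u,v)\in E \label{c4}\\
& x_u+x_v+t_e\geq 1 && \forall e=(u,v)\in E \label{c5}\\
& \textstyle\sum_{v\in V(C)}(2x_v-1)+2t(E(C))\geq 1 && \forall\textrm{ odd cycles } C \label{c6}
\end{align}
Let $\phi$ denote the optimal value.

\begin{lemma}\label{relax}
We have $\phi\leq OPT$, and LP1 can be solved in polynomial time.
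\end{lemma}

\begin{proof}
Given a deletion set, let $x$ and $y$ be the indicators above, and put
$a_{ev}=x_vy_e$ and $t_e=(1-x_u)(1-x_v)$ for $e=(u,v)$. Constraints (\ref{c1}),
(\ref{c3}) and (\ref{c5}) are immediate. If $t_e=1$, then $y_e=1$ and
$a_{ev}=0$, which gives (\ref{c2}). Constraint (\ref{c4}) is an equality when
$y_e=1$, and when $y_e=0$ it says that $e$ has a satisfied end. The satisfied
vertices of an odd cycle $C$, together with one end of each of its edges with
$t_e=1$, cover $C$. So $x(V(C))+t(E(C))\geq(|V(C)|+1)/2$, which is (\ref{c6}).

Give $e=(u,v)$ the length $x_u+x_v+2t_e-1$, which is non-negative by (\ref{c5}).
The left side of (\ref{c6}) is the length of $C$. Hence (\ref{c6}) is separated
by finding a shortest odd cycle, as for the stable set polytope, and the
ellipsoid method applies \cite{GLS}. $\Box$
\end{proof}

\subsection{The Algorithm}
For $U\subseteq V$, let $\cost(U)$ be the least weight of an edge set that
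satisfies every vertex of $U$ and contains every edge with no end in $U$. Any
such set is a deletion set. A cheapest one is the complement of a heaviest set
of edges that all meet $U$ and that has degree at most $c_v$ at each $v\in U$.
This is a weighted simple $b$-matching problem, so it is solvable in polynomial
time \cite[Chapter 33]{Sch}.

Fix an optimal solution of LP1. Call $v$ {\em high} if $x_v\geq 1/2$ and {\em
low} otherwise. For a low vertex $u$ put
\[
\beta_u=\min\{1,\sqrt{2-4x_u}\}\in(0,1].
\]
Algorithm \ref{alg} is randomized. We derandomize it in Section \ref{derand}.

\begin{algorithm}
\KwData{A graph $G=(V,E)$ with bounds $c$ and weights $w$.}
\KwResult{A deletion set.}
Solve LP1\;
Draw pairwise independent bits $X_u$, one for each low vertex $u$, with
$\Pr[X_u=1]=\beta_u$\;
$U:=\{v\mid v\textrm{ is high}\}\cup\{u\mid u\textrm{ is low and }X_u=0\}$\;
\KwRet{an edge set attaining $\cost(U)$}\;
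\caption{Square Root Rounding}
\label{alg}
\end{algorithm}

We will prove that $\Ex[\cost(U)]\leq 2\phi$ by building a fractional edge cover
for each outcome $U$. Only outcomes of positive probability are considered, so
$x_u>0$ for all $u\in U$.

\subsection{Sharing the Slack of a High Vertex}
The edges of $F=\{e\mid y_e\geq 1/2\}$ can be paid for outright. Put
$E_1=E\setminus F$, $\delta_1(v)=\delta(v)\cap E_1$ and
$r_v=\max\{0,s_v-d_F(v)\}$. From (\ref{c1}) and (\ref{c3}),
\begin{equation}\label{res}
B_v:=\sum_{e\in\delta_1(v)}a_{ev}\geq r_vx_v .
\end{equation}

An edge $e=(u,v)\in E_1$ is {\em mixed} if $u$ is low and $v$ is high. Its {\em
overlap} is
\[
m_e=\max\{0,\ a_{eu}+a_{ev}-y_e\}.
\]
This is the part of $y_e$ on which both ends rely. By (\ref{c2}),
$m_e\leq a_{ev}$. For low $u$ and high $v$, let $M_{uv}$ be the total overlap of
the mixed edges joining them. In a simple graph there is at most one such edge,
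so (\ref{c4}) gives
\begin{equation}\label{small}
M_{uv}\leq r_v(x_u+x_v-1)\qquad\textrm{whenever } M_{uv}>0\textrm{ and } r_v\geq1 .
\end{equation}
From here on the analysis uses (\ref{c3}) only through (\ref{res}), and it uses
simplicity only through (\ref{small}).

For a high vertex $v$ define
\[
K_v=\Big(2-\frac1{x_v}\Big)B_v\geq 0,\qquad T_v=\sum_{u\textrm{ low}}M_{uv}X_u .
\]
If all $a_{ev}$ are doubled, then $v$ can give up an amount $K_v$ and still meet
its requirement $r_v$. The neighbors outside $U$ compete for this slack, and
$T_v$ is their total claim. In the spirit of contention resolution \cite{FV},
each of them is granted the fraction
\[
\lambda_v=\begin{cases}
K_v/(K_v+T_v) & \textrm{if } r_v\geq1 \textrm{ and } T_v>0,\\
1 & \textrm{otherwise}
\end{cases}
\]
of its claim. The fraction that a neighbor with $\beta_u=\beta<1$ will need is
\[
f(\beta)=\frac{2\beta(1-\beta)}{2-\beta^2}\leq 1 .
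\]

\begin{lemma}\label{key}
Let $u$ be low and $v$ be high, with $M_{uv}>0$ and $\beta_u<1$. Then
$\Ex[\lambda_v\mid X_u=1]\geq f(\beta_u)$.
\end{lemma}

\begin{proof}
If $r_v=0$, then $\lambda_v=1$. So assume $r_v\geq 1$. Write $\beta=\beta_u$,
$q=\sqrt{4x_v-2}$ and $\psi(\tau)=1/\tau+\tau/2$. Then $x_u=(2-\beta^2)/4$ and
$x_v=(2+q^2)/4$.

By (\ref{small}), every low $u'$ with $M_{u'v}>0$ has $x_{u'}>1-x_v$, and hence
$\beta_{u'}<q$. In particular $0<\beta<q$. From (\ref{res}), (\ref{small}) and
the definition of $K_v$,
\begin{equation}\label{three}
K_v\geq\frac{r_vq^2}{2}>0,\qquad
M_{uv}\leq\frac{r_v(q^2-\beta^2)}{4},\qquad
\frac{B_v}{K_v}=\frac1{q^2}+\frac12 .
\end{equation}
Let $\mu=\Ex[T_v\mid X_u=1]$. Jensen's inequality gives
$\Ex[\lambda_v\mid X_u=1]\geq 1/(1+\mu/K_v)$. Also
\[
\frac1{f(\beta)}-1=\frac1\beta+\frac{\beta}{2(1-\beta)}\geq\psi(\beta).
\]
So it suffices to prove that $\mu/K_v\leq\psi(\beta)$. Note that
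$\sum_{u'}M_{u'v}\leq B_v$, because $m_e\leq a_{ev}$.

Suppose first that $q\geq1$. The function $\psi$ decreases on $(0,1]$, so
$\mu/K_v\leq B_v/K_v\leq 3/2=\psi(1)\leq\psi(\beta)$.

Now suppose that $q<1$. By pairwise independence,
\[
\mu=(1-\beta)M_{uv}+\sum_{u'\textrm{ low}}\beta_{u'}M_{u'v}
\leq(1-\beta)M_{uv}+qB_v .
\]
Using (\ref{three}) and $(1-\beta)(q+\beta)\leq 1-\beta^2\leq 1$, we get
\[
\frac{\mu}{K_v}\leq\frac{(1-\beta)(q^2-\beta^2)}{2q^2}+\psi(q)
\leq\frac{q-\beta}{2q^2}+\psi(q).
\]
On the other hand, $\beta<q<1$ gives
\[
\psi(\beta)-\psi(q)=(q-\beta)\Big(\frac1{q\beta}-\frac12\Big)
\geq(q-\beta)\Big(\frac1{q^2}-\frac1{2q^2}\Big)=\frac{q-\beta}{2q^2}.
\]
Hence $\mu/K_v\leq\psi(\beta)$. $\Box$
\end{proof}

\subsection{A Fractional Edge Cover}
Let $\Gamma$ be a loopless graph, possibly with parallel edges, with integer
demands $R_v\geq0$. An {\em $R$-cover} is a set of edges with at least $R_v$
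members at each vertex $v$. We use the following known description
\cite[Chapters 33 and 34]{Sch}, which is the complemented form of the simple
$b$-matching polytope. The convex hull of the incidence vectors of $R$-covers
consists of the vectors $z\in[0,1]^{E(\Gamma)}$ with
\begin{align}
z(\delta(v))&\geq R_v && \forall v\in V(\Gamma),\label{deg}\\
z(E[S])+z(\delta(S)\setminus J)&\geq\Big\lceil\frac{R(S)-|J|}{2}\Big\rceil
&& \forall S\subseteq V(\Gamma),\ J\subseteq\delta(S).\label{blossom}
\end{align}

We obtain $\Gamma$ from $(V,E_1)$ as follows. Each edge $e=(u,v)$ with two low
ends is replaced by two {\em copies} $e_u$ and $e_v$, both of weight $w_e$,
which join $u$ and $v$ respectively to new leaves. For $v\in V$, the edges of
$\Gamma$ at $v$ correspond one to one to those of $\delta_1(v)$, and we identify
the two sets. Put $R_v=r_v$ for $v\in U$, and $R_v=0$ for every other vertex of
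$\Gamma$.

For a copy $e_u$, put $z_{e_u}=a_{eu}/x_u$ if $u\in U$ and $z_{e_u}=0$
otherwise. Every other edge $e=(u,v)$ of $\Gamma$ has a high end $v$, and we put
\[
z_e=\begin{cases}
2y_e & \textrm{if $u$ is high},\\
\max\{2y_e,\ a_{eu}/x_u\} & \textrm{if $u$ is low and $u\in U$},\\
2a_{ev}-\lambda_vm_e & \textrm{if $u$ is low and $u\notin U$}.
\end{cases}
\]
We have $y_e<1/2$ on $E_1$ and $0\leq\lambda_vm_e\leq a_{ev}$ on mixed edges.
Together with (\ref{c1}) and (\ref{c2}), this shows that $0\leq z\leq1$ and
gives three properties.
\begin{itemize}
\item[(a)] If $u\in U$ is low, then $z_e\geq a_{eu}/x_u$ for all edges $e$ of
$\Gamma$ at $u$.
\item[(b)] If $v$ is high, then $z_e\geq a_{ev}$ for all edges $e$ of $\Gamma$
at $v$.
\item[(c)] An edge $e$ of $\Gamma$ with both ends in $U$ has a high end, and
$z_e\geq 2y_e\geq 2a_{ev}+2t_e$ for each of its ends $v$.
\end{itemize}

\begin{lemma}\label{cover}
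For every outcome $U$, the vector $z$ is a convex combination of $R$-covers of
$\Gamma$.
\end{lemma}

\begin{proof}
All incidences in this proof refer to $\Gamma$. For a low vertex in $U$,
inequality (\ref{deg}) follows from (a) and (\ref{res}). For a high vertex with
$r_v\geq1$ we have $\lambda_vT_v\leq K_v$, so
\[
z(\delta(v))\geq 2B_v-\lambda_vT_v\geq 2B_v-K_v=B_v/x_v\geq r_v .
\]
All other vertices have demand zero.

To prove (\ref{blossom}), fix $S$ and $J$. Put $R'_v=R_v-|J\cap\delta(v)|$ for
$v\in S$. Let $S'=\{v\in S\mid R'_v\geq1\}$ and $\rho=R'(S')$. Then
$S'\subseteq U$. Each edge of $J$ has exactly one end in $S$, so
$R(S)-|J|=R'(S)\leq\rho$. Let $Q$ be the set of edges outside $J$ that have an
end in $S'$. Since $Q\subseteq E[S]\cup(\delta(S)\setminus J)$, it suffices to
show that $z(Q)\geq\lceil\rho/2\rceil$. For $v\in S'$ we have
\begin{equation}\label{kc}
z(\delta(v)\setminus J)\geq R'_v
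\qquad\textrm{and}\qquad
\sum_{e\in\delta(v)\setminus J}a_{ev}\geq R'_vx_v .
\end{equation}
The first inequality follows from (\ref{deg}) and $z\leq 1$, and the second from
(\ref{res}) and (\ref{c1}).

Suppose that $S'$ induces a bipartite graph. One color class $I$ has
$R'(I)\geq\lceil\rho/2\rceil$. The sets $\delta(v)\setminus J$ for $v\in I$ are
disjoint subsets of $Q$, so $z(Q)\geq R'(I)$ by (\ref{kc}).

Otherwise the graph induced by $S'$ contains an odd cycle $C$, which is also a
cycle of $G$. Distribute the amount $2z_e$ of each $e\in Q$ equally among its
ends in $S'$. A low vertex $u\in S'$ receives at least $R'_u$ by (\ref{kc}). A
high vertex $v\in S'$ receives at least $2a_{ev}$ from each
$e\in\delta(v)\setminus J$ that leaves $S'$, by (b). It receives at least
$2a_{ev}+2t_e$ from each incident edge inside $S'$, by (c). By (\ref{kc}) its
total is at least
\[
2x_vR'_v+2t(\delta(v)\cap E(C))\ \geq\ R'_v+(2x_v-1)+2t(\delta(v)\cap E(C)).
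\]
Every edge of $C$ has a high end. Moreover $2x_v-1$ is non-negative at high
vertices and negative at low ones. Summing over $S'$ and applying (\ref{c6}),
\[
2z(Q)\geq\rho+\sum_{v\in V(C)}(2x_v-1)+2t(E(C))\geq\rho+1 .
\]
As $\rho$ is an integer, $z(Q)\geq\lceil\rho/2\rceil$. $\Box$
\end{proof}

\begin{lemma}\label{expect}
For every pairwise independent choice of the bits in Algorithm \ref{alg}, we
have $\Ex[\cost(U)]\leq2\phi$.
\end{lemma}

\begin{proof}
Let $E_0$ be the set of edges of $E_1$ with no end in $U$. Both ends of such an
edge are low. Take a cheapest $R$-cover, replace each copy by its original edge,
and add $F$ and $E_0$. The resulting set satisfies every vertex of $U$ and
contains every edge with no end in $U$. By Lemma \ref{cover},
\[
\cost(U)\leq w(F)+w(E_0)+\sum_{e\in E(\Gamma)}w_ez_e .
\]
We show that for each $e=(u,v)\in E$ the expected coefficient of $w_e$ on the
right is at most $2y_e$. This is clear if $e\in F$ or if both ends are high.

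Let $e\in E_1$ have two low ends. Since $\beta_u^2\leq2-4x_u$, and likewise for
$v$,
\[
\Pr[e\in E_0]=\beta_u\beta_v\leq(\beta_u^2+\beta_v^2)/2\leq2(1-x_u-x_v).
\]
If $\beta_u=1$, then $z_{e_u}=0$. Otherwise
$\Pr[u\in U]=1-\beta_u\leq1-\beta_u^2/2=2x_u$. In both cases
$\Ex[z_{e_u}]\leq2a_{eu}$, and the same holds for $v$. The expected coefficient
is therefore at most $2(1-x_u-x_v+a_{eu}+a_{ev})$, which is at most $2y_e$ by
(\ref{c4}).

Finally let $e$ be mixed, with $u$ low, and write $\beta=\beta_u$. If $\beta=1$,
then $z_e\leq2a_{ev}\leq2y_e$. So let $\beta<1$. When $u\in U$ we have
$z_e\leq2y_e+(1/x_u-2)a_{eu}$, because $a_{eu}\leq y_e$ and $x_u<1/2$. From
$x_u=(2-\beta^2)/4$ we get $(1-\beta)(1/x_u-2)=\beta f(\beta)$. Lemma \ref{key}
gives $\Ex[\lambda_vm_e\mid X_u=1]\geq f(\beta)m_e$, which is trivial if
$m_e=0$. Hence
\begin{align*}
\Ex[z_e]-2y_e
&\leq\beta f(\beta)a_{eu}-2\beta(y_e-a_{ev})-\beta f(\beta)m_e\\
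&\leq\beta f(\beta)\,(a_{eu}+a_{ev}-y_e-m_e)\ \leq\ 0 .
\end{align*}
The second step uses $f(\beta)\leq 2$ and $y_e\geq a_{ev}$. $\Box$
\end{proof}

\subsection{Derandomization}\label{derand}
We use the small sample spaces of Koller and Megiddo \cite{KM}. Some care is
needed because the $\beta_u$ may be irrational.

\begin{lemma}\label{det}
A set $U$ with $\cost(U)\leq2\phi$ can be found in deterministic polynomial
time.
\end{lemma}

\begin{proof}
Scale the weights to integers. Let $N$ be the denominator of $\phi$ and put
$\theta=1/(nN(w(E)+1))$. For each low $u$ compute a rational
$\beta'_u\in[0,1)$ of polynomial length with
$\beta_u-\theta\leq\beta'_u\leq\beta_u$.

We build pairwise independent bits $X'_u$ with means $\beta'_u$, one bit at a
time. First append the new bit independently, which at most doubles the support.
Consider the linear equations, in the probabilities of the points of this
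support, that prescribe the total mass and all values $\Ex[X'_u]$ and
$\Ex[X'_uX'_v]$ for the bits built so far. Replace the distribution by a basic
non-negative solution of this system. Its support has at most
$1+n+\binom n2$ points. The matrix has entries in $\{0,1\}$ and the right sides
are $1$, $\beta'_u$ and $\beta'_u\beta'_v$. So the probabilities have polynomial
length at every stage.

Let $U'$ be the set defined by the bits $X'_u$. We evaluate $\cost(U')$ at every
point of the final support and keep the best set.

For the analysis, take bits $Y_u$ with means
$(\beta_u-\beta'_u)/(1-\beta'_u)$, independent of each other and of $X'$. The
bits $X_u=\max\{X'_u,Y_u\}$ are pairwise independent with means $\beta_u$, and
$\Pr[X\neq X']\leq n\theta$. All costs lie in $[0,w(E)]$, so Lemma \ref{expect}
gives
\[
\Ex[\cost(U')]\leq2\phi+n\theta\, w(E)<2\phi+1/N .
\]
The best cost and $2\phi$ are both multiples of $1/N$. Hence the best cost is at
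most $2\phi$. $\Box$
\end{proof}

\subsection{Parallel Edges}\label{parallel}
Several jobs may need the same two resources, and then (\ref{small}) can fail.
One more family of constraints restores it. Choose a vertex $v$, a set
$A\subseteq\delta(v)$ with $r:=s_v-|A|\geq1$, and a set $W$ of neighbors of $v$.
For each $u\in W$ choose a set $P_u$ of at least $r$ edges joining $u$ and $v$,
none of them in $A$. With $P=\bigcup_{u\in W}P_u$, the constraint is
\begin{equation}\label{bundle}
\sum_{e\in\delta(v)\setminus(A\cup P)}a_{ev}
+\sum_{u\in W}\Big[\sum_{e\in P_u}(y_e-a_{eu})+r(x_u+x_v-1)\Big]\geq rx_v .
\end{equation}
Let LP2 be LP1 together with all constraints (\ref{bundle}).

\begin{lemma}\label{multi}
With LP2 in place of LP1, Lemmas \ref{relax}, \ref{expect} and \ref{det} hold
for graphs with parallel edges.
\end{lemma}

\begin{proof}
Consider the integral solution in the proof of Lemma \ref{relax}. The bracket of
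$u$ equals $|P_u|-r\geq0$ if $x_u=x_v=0$, and otherwise all its terms are
non-negative. So (\ref{bundle}) holds when $x_v=0$. Let $x_v=1$. If some
$u\in W$ has $x_u=1$, then its bracket is at least $r$. If not, the left side
counts the deleted edges in $\delta(v)\setminus A$, and there are at least $r$
of them. Thus LP2 is a relaxation.

To separate (\ref{bundle}), fix $v$ and $r$, and minimize the left side by
dynamic programming over the edges at $v$, grouped by their other end. Each edge
goes to $A$, to $P$, or to neither. The state records the size of $A$ so far,
whether the current neighbor $u$ is in $W$, and the size of $P_u$ so far. There
are polynomially many states.

Now take an optimal solution of LP2. We modify $a$, for the analysis only, so
that (\ref{small}) holds. Let $v$ be high with $r_v\geq1$, and let $W$ be the
set of low $u$ for which (\ref{small}) fails. For $u\in W$ let $P_u$ consist of
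the mixed edges joining $u$ and $v$ that have $m_e>0$. By (\ref{c4}) each of
them has $0<m_e\leq x_u+x_v-1$, so $|P_u|>r_v$. Decrease each $a_{ev}$,
$e\in P_u$, by an amount in $[0,m_e]$, so that the amounts add up to
$M_{uv}-r_v(x_u+x_v-1)$. Each overlap drops by the same amount as $a_{ev}$.
Afterwards $M_{uv}=r_v(x_u+x_v-1)$ and
\[
\sum_{e\in P_u}a_{ev}=\sum_{e\in P_u}(y_e-a_{eu})+r_v(x_u+x_v-1).
\]
So the new $B_v$ equals the left side of (\ref{bundle}) for
$A=F\cap\delta(v)$, and (\ref{res}) still holds at $v$.

A mixed edge has only one high end, so the changes at different high vertices do
not interact. The values $a_{ev}$ stay non-negative and only decrease, so
(\ref{c1}), (\ref{c2}) and (\ref{c4})--(\ref{c6}) are preserved. These, together
with (\ref{res}) and (\ref{small}), are all that Lemmas \ref{key}--\ref{det}
use. Since $x$ and $y$ are unchanged, so are the algorithm and $\phi$. $\Box$
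\end{proof}

Lemmas \ref{relax}, \ref{det} and \ref{multi} give the main result.

\begin{theorem}\label{main}
PDBED has a deterministic polynomial time $2$-approximation algorithm on
loopless graphs, possibly with parallel edges, for arbitrary degree bounds and
arbitrary non-negative rational weights.
\end{theorem}

\section{Lower Bounds}
Since PDBED contains weighted EDS, it inherits the hardness of Vertex Cover
\cite{CFKP}. A similar reduction works in Zhang's setting of a uniform bound,
and it also determines the integrality gap of LP1.

Let $G_0$ be a simple graph with maximum degree $\Delta\geq1$. Give its edges
weight $2$. Attach pendant edges of weight $1$ to each vertex of $G_0$ until its
degree is $\Delta+1$, and give every vertex the bound $\Delta$. The old vertices
then have surplus one and the new leaves have surplus zero.

\begin{lemma}\label{red}
The optimum of this instance is the vertex cover number of $G_0$. Every deletion
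set $D$ yields a vertex cover of $G_0$ of size at most $w(D)$.
\end{lemma}

\begin{proof}
Given a vertex cover, one pendant edge at each of its vertices forms a deletion
set. Conversely, let $D$ be a deletion set. At most $w(D)$ old vertices are
incident with $D$. They cover $G_0$, because each old edge either lies in $D$ or
has a satisfied end. $\Box$
\end{proof}

\begin{theorem}\label{lower}
(i) For every constant $\alpha$, an $\alpha$-approximation for PDBED on simple
graphs, with weights in $\{1,2\}$ and a uniform bound given in the input, yields
an $\alpha$-approximation for Vertex Cover.
(ii) The integrality gap of LP1 on simple graphs, that is, the supremum of
$OPT/\phi$, is exactly $2$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{red}, and the upper bound in (ii) from Lemma
\ref{det}. For every $g\geq3$ there is a graph $G_0$, on $k$ vertices say, with
girth at least $g$ and independence number at most $k/g$ \cite{Erd}. By Lemma
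\ref{red} its instance has $OPT\geq k(1-1/g)$. Put $x_v=(1+1/g)/2$ on the old
vertices and $x_v=1$ on the leaves. For each old vertex $v$, put
$y_e=a_{ev}=x_v$ on one new pendant edge $e$ at $v$. Set all other variables to
zero. Constraints (\ref{c1})--(\ref{c5}) hold directly, and (\ref{c6}) holds
because every cycle has at least $g$ vertices. Hence
$OPT/\phi\geq2(g-1)/(g+1)$, which tends to $2$. $\Box$
\end{proof}

By part (i) and the hardness of Vertex Cover stated in \cite{OAI}, no constant
below $2$ can replace the factor in Theorem \ref{main} unless $P=NP$. Under the
Unique Games Conjecture the same conclusion follows from \cite{KR}.

\section{Future work}
Our weighted algorithm solves a linear program and then many matching problems,
whereas one scan of the edges suffices without weights. Is there a combinatorial
$2$-approximation for the weighted case?

The instances of Theorem \ref{lower} are not bipartite in general, and their
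uniform bound grows with the degree of $G_0$. We have not determined the best
factor for bipartite graphs, or for a fixed uniform bound.

\end{document}
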